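\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}

\title{Quadratic Gr\"obner bases for the three-state toric homogeneous Markov chain model without loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the toric homogeneous Markov chain (THMC) model on three states without self-loops, for words of length $T$. For the model without initial parameters, Haws, Mart\'in del Campo, Takemura and Yoshida bounded the Markov degree by six. They conjectured that there are a Markov basis of degree at most two and a Gr\"obner basis of degree at most three, and Nor\'en proved the first assertion. We show that for every $T\ge3$ there is a Gr\"obner basis of degree two with squarefree initial terms. This proves the second assertion with a smaller, optimal degree. For the model with initial parameters we obtain the same conclusion for every $T\ge4$; it fails for $T=3$. In these ranges of $T$, the design polytopes have regular unimodular flag triangulations and the toric rings are normal and Koszul. The proofs use no computer calculation.

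\medskip
\noindent\textbf{Keywords:} toric ideals, toric homogeneous Markov chains, Gr\"obner bases, unimodular triangulations
\end{abstract}

\section{Introduction}\label{intro}

A time-homogeneous Markov chain on the states $\{1,\dots,S\}$ is specified by initial probabilities $\pi_i$ and by transition probabilities $p_{ij}$ that are the same at every step. Observed for $T$ units of time, it produces the word $w=w_1\cdots w_T$ with probability
\begin{equation}\label{thmc}
P(w)=\pi_{w_1}\,p_{w_1w_2}\cdots p_{w_{T-1}w_T}.
\end{equation}
Dropping the requirement that the rows of $(p_{ij})$ sum to one gives the toric homogeneous Markov chain (THMC) model. The model is \emph{without self-loops} if consecutive letters must differ, and \emph{without initial parameters} if all $\pi_i$ are equal. Throughout this paper $S=3$ and there are no self-loops. We treat the model both with and without initial parameters.

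The conditional goodness-of-fit test of Diaconis and Sturmfels \cite{DS} runs a random walk on the data sets that share the observed sufficient statistics. Its steps come from a \emph{Markov basis}, that is, from binomial generators of the toric ideal of the model. A \emph{Gr\"obner basis} is a Markov basis with a further property: its moves can be oriented so that, applied in any order, they lead all data sets with the same statistics to a single normal form. A toric ideal generated by quadrics need not have a quadratic Gr\"obner basis \cite{OH}.

Markov bases for two states were found by Takemura and Hara \cite{TH,HT}. The three-state models without self-loops were studied by Haws, Mart\'in del Campo and Yoshida \cite{HMY}, who conjectured that the associated semigroups are normal, with or without initial parameters. For the model without initial parameters, Haws, Mart\'in del Campo, Takemura and Yoshida \cite{HMTY} determined the facets of the design polytope and proved normality, using a computer for $T\le135$. They deduced that the toric ideal is generated in degree at most six. They also conjectured \cite[Conjecture 5.3]{HMTY} that for every $T\ge3$ it has a Markov basis of degree at most two and a Gr\"obner basis of degree at most three. Nor\'en \cite{Noren} proved the statement about Markov bases, and reported a quadratic Gr\"obner basis for $T=4$ that was found by computer. To our knowledge, the statement about Gr\"obner bases has remained open for general $T$.

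We prove that for every $T\ge3$ the toric ideal of the model without initial parameters has a Gr\"obner basis of binomials of degree at most two, with squarefree initial terms (Theorem \ref{thm:main}). This settles the conjecture with the bound three replaced by two. Both Nor\'en's theorem and the normality theorem of \cite{HMTY} follow, and neither is used in the proof. We prove the same result for the model with initial parameters when $T\ge4$ (Theorem \ref{thm:initial}). In that range, this also confirms the normality conjecture of \cite{HMY} for three states with initial parameters.

Our starting point is Nor\'en's decomposition of a state graph into two-cycles and a remainder, which is recorded by his spin vector. Many of the individual exchanges below also occur among his moves. We distribute the two-cycles by a variant of the sorting method; see \cite[Chapter 14]{Sturmfels} and \cite{AHOT}. The plan of first triangulating a projection and then lifting is also well known \cite{HPPS}. The main difficulty is that, for even $T$, an exchange between two words may need a two-cycle that belongs to a third word. We orient the exchanges so that this never forces a move of degree three.

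Section \ref{notation} fixes notation and gives a criterion for a quadratic Gr\"obner basis. Section \ref{spins} describes the geometry of the spin vectors. Sections \ref{main} and \ref{initial} treat the models without and with initial parameters. In Section \ref{discussion} we derive the consequences for the design polytopes and show that the results are sharp.

\section{Notation}\label{notation}

Let $T\ge3$, and let $N=T-1$ be the number of transitions in a word. States are taken modulo $3$, with representatives $1,2,3$. We write $\N=\{0,1,\dots\}$. The unit vectors of $\Z^3$ are $e_1,e_2,e_3$, and $\one=e_1+e_2+e_3$. For $s\in\Z^3$ we put
\[
\sigma(s)=s_1+s_2+s_3,\qquad \|s\|^2=s_1^2+s_2^2+s_3^2,\qquad |s|=(|s_1|,|s_2|,|s_3|).
\]
Inequalities between vectors are coordinatewise, except that weights are compared lexicographically. We identify a multiset with the formal sum of the symbols $[s]$ over its members $s$, so that multisets can be subtracted.

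\subsection{Design matrices, ideals, and Gr\"obner bases}

Let $\Omega_T$ be the set of words of length $T$ on $\{1,2,3\}$ in which consecutive letters differ. For $w\in\Omega_T$ and $i\ne j$, let $x_{ij}(w)$ be the number of transitions from $i$ to $j$ in $w$. The \emph{design matrix} $A^T$ of the model without initial parameters has the columns $x(w)\in\N^6$. The design matrix $\hat A^T$ of the model with initial parameters has the columns $(e_{w_1},x(w))\in\N^3\times\N^6$.

Let $A$ be either matrix. Its \emph{toric ideal} $I_A\subset\C[P(w):w\in\Omega_T]$ is the kernel of the map that sends the indeterminate $P(w)$ to the monomial whose exponent vector is the column of $w$. Different words may have the same column. We write $\cA$ for the set of distinct columns. Two multisets of columns with the same sum have the same cardinality, since each column accounts for $N$ transitions.

\begin{lem}\label{lem:criterion}
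Let $W:\cA\to\Z^d$ be a weight function. Suppose that certain pairs of distinct elements of $\cA$ are declared \emph{forbidden}, and call a multiset of elements of $\cA$ \emph{standard} if it contains no forbidden pair. Assume the following.
\begin{itemize}
\item[i)] \textup{(Reduction)} For every forbidden pair $\{a,b\}$ there are $a',b'\in\cA$ with $a'+b'=a+b$ and $W(a')+W(b')<W(a)+W(b)$.
\item[ii)] \textup{(Uniqueness)} Standard multisets with the same sum are equal.
\end{itemize}
Then $I_A$ has a Gr\"obner basis of binomials of degree at most two with squarefree initial terms.
\end{lem}

\begin{proof}
Choose a representative word $w_a$ for each $a\in\cA$. Order monomials first by degree and then by the total weight of their columns. Break the remaining ties by a lexicographic order in which the representatives are the smallest variables. This is a term order. Let $\mathcal G\subset I_A$ consist of the binomials
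\[
P(w)-P(w_a)\qquad\text{and}\qquad P(w_a)P(w_b)-P(w_{a'})P(w_{b'}),
\]
where $w\ne w_a$ is a word with column $a$, and where $\{a,b\}$ is forbidden and $a',b'$ are as in i). In each binomial the first term is initial and squarefree.

A monomial divisible by none of these initial terms involves only representatives and corresponds to a standard multiset. By ii), such monomials have pairwise distinct images under the monomial map. No nonzero linear combination of them lies in $I_A$, so every element of $I_A$ has remainder zero on division by $\mathcal G$.
\end{proof}

\subsection{State graph and spin}

The \emph{state graph} of $x\in\N^6$ has $x_{ij}$ edges from $i$ to $j$. A \emph{two-cycle of type $i$} consists of an edge $i\to i+1$ and an edge $i+1\to i$. Put
\[
s_i=x_{i,i+1}-x_{i+1,i},\qquad m_i=\min(x_{i,i+1},x_{i+1,i}).
\]
Following \cite{Noren}, we call $s$ the \emph{spin} of $x$. The vector $m$ counts two-cycles. The map $x\mapsto(s,m)$ is a bijection from $\N^6$ to $\Z^3\times\N^3$, but it is not additive. The map $x\mapsto(s,|s|+2m)$ is injective and linear, because $|s_i|+2m_i=x_{i,i+1}+x_{i+1,i}$. Thus two multisets of vectors have the same sum if and only if they have the same values of
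\begin{equation}\label{eq:stat}
\sum s\qquad\text{and}\qquad\sum\,(|s|+2m).
\end{equation}
Define
\[
\Lambda=\{s\in\Z^3: \max_i s_i-\min_i s_i\le1,\ \sigma(s)\equiv N \bmod 2\},\qquad
\Lambda_N=\{s\in\Lambda:|\sigma(s)|\le N\},
\]
and let $r(s)=(N-|\sigma(s)|)/2$ for $s\in\Lambda_N$. The next lemma restates \cite[Propositions 2.1 and 2.2]{Noren}.

\begin{lem}\label{lem:columns}
The distinct columns of $A^T$ are the pairs $(s,m)$ with $s\in\Lambda_N$, $m\in\N^3$ and $\sigma(m)=r(s)$.
\end{lem}

\begin{proof}
A vector is a column exactly when its state graph has $N$ edges and an Eulerian trail. Any two edges share a vertex, so connectivity is automatic. The out-degree minus the in-degree of vertex $i$ is $s_i-s_{i-1}$, and these three numbers sum to zero. Hence a trail exists exactly when they all lie in $\{-1,0,1\}$. In that case no two coordinates of $s$ have strictly opposite signs, and the number of edges is $|\sigma(s)|+2\sigma(m)$.
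\end{proof}

\subsection{Sorting the two-cycles}\label{sorting}

The following construction serves both models. Let $B$ be a finite set, whose elements we call \emph{cores}, with a function $r:B\to\N$ and an injective \emph{rank} function $\rho:B\to\N$. Consider the objects $(\beta,m)$ with $\beta\in B$, $m\in\N^3$ and $\sigma(m)=r(\beta)$. Two of them form an \emph{unsorted pair} if they can be written as $(\beta,m)$ and $(\beta',n)$ so that one of the following holds:
\begin{itemize}
\item[(S1)] $\rho(\beta)<\rho(\beta')$, and $m_j>0$ and $n_i>0$ for some $i<j$;
\item[(S2)] $\beta=\beta'$, and $m_j\ge n_j+2$ for some $j$.
\end{itemize}
Set
\[
W_0(\beta,m)=\bigl(-\rho(\beta)(m_1+2m_2+3m_3),\ \|m\|^2\bigr).
\]

\begin{lem}\label{lem:sort}
\begin{enumerate}
\item[(a)] For an unsorted pair $(\beta,m),(\beta',n)$ there are $i\ne j$ with $m_j,n_i>0$ such that replacing $m,n$ by $m-e_j+e_i$, $n+e_j-e_i$ lowers the total weight $W_0$.
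\item[(b)] A multiset $Z$ with no unsorted pair is determined by its multiset $U$ of cores and the vector $F=\sum_{(\beta,m)\in Z}m$.
\item[(c)] Let $Z,U,F$ be as in \textup{(b)}, and let $\beta$ have the least rank in $U$. If $r(\beta)\ge1$ and $F_i>0$, then some $(\beta,m)\in Z$ has $m_{i'}>0$ for some $i'\le i$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) In case (S1), the first component of the weight changes by $(\rho(\beta)-\rho(\beta'))(j-i)<0$. In case (S2), choose $i$ with $m_i<n_i$. The first component is unchanged, and the second drops by $2(m_j-n_j-1)+2(n_i-m_i-1)>0$.

(b) Write down $F_1$ ones, $F_2$ twos and $F_3$ threes, in this order. Since (S1) never occurs, the distinct cores receive consecutive blocks of this list in order of rank. A core $\beta$ of multiplicity $\mu$ receives a block of length $\mu\,r(\beta)$. So the sum $F^\beta$ of the vectors $m$ attached to $\beta$ is determined.

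Since (S2) never occurs, each of these vectors is $\lfloor F^\beta/\mu\rfloor$ plus a vector in $\{0,1\}^3$. The latter vectors have a known total and a common coordinate sum, which is also known. They are all zero, or all unit vectors, or all of the form $\one-e_i$, or all equal to $\one$. In each case their total determines their multiset.

(c) The block of $\beta$ is nonempty, so it contains the first entry of the list. That entry is at most $i$.
\end{proof}

\section{Geometry of the spin vectors}\label{spins}

In this section and the next, $k$ denotes an integer with $k\not\equiv N \bmod 2$. Whenever $i,j,l$ appear together, $\{i,j,l\}=\{1,2,3\}$. Each element of $\Lambda$ is exactly one of the vectors
\[
v_i^k=k\one-e_i,\qquad u_i^k=k\one+e_i,\qquad o^{k+1}=(k+1)\one .
\]
Their coordinate sums are $3k-1$, $3k+1$ and $3k+3$. Thus $\sigma$ divides $\Lambda$ into the \emph{levels}
\[
\dots,\ o^{k-1},\ v^k,\ u^k,\ o^{k+1},\ v^{k+2},\ u^{k+2},\ \dots,
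\]
and increases by $2$ from each level to the next.

We call $s,t\in\Lambda$ \emph{close} if $|\sigma(s)-\sigma(t)|\le2$, or if $\{s,t\}$ is one of
\[
\{u_i^k,v_j^{k+2}\}\quad(i\ne j),\qquad \{u_i^k,u_i^{k+2}\},\qquad\{v_i^k,v_i^{k+2}\}.
\]
The reflection $s\mapsto 2o^{k+1}-s$ preserves $\Lambda$ and closeness. It exchanges $u_i^k$ with $v_i^{k+2}$, and $v_i^k$ with $u_i^{k+2}$.

\subsection{Pairs that are not close}

\begin{lem}\label{lem:far}
Suppose that $s,t\in\Lambda$ are not close and $\sigma(s)<\sigma(t)$. Then there are $s',t'\in\Lambda$ with $s'+t'=s+t$, $s\le s'\le t$ and $s\le t'\le t$, such that
\[
D:=\|s\|^2+\|t\|^2-\|s'\|^2-\|t'\|^2\ge2 .
\]
Moreover, $D\ge4$ unless $(s,t)$ has the form $(o^{k-1},u_i^k)$ or $(v_i^k,o^{k+1})$.
\end{lem}

\begin{proof}
The table lists all pairs that are not close, with a choice of $s',t'$ for each.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
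\sigma(t)-\sigma(s)& s,\ t& s',\ t'& D\\ \hline
4& u_i^k,\ v_i^{k+2}& o^{k+1},\ o^{k+1}&4\\
4& o^{k-1},\ u_i^k& v_j^k,\ v_l^k&2\\
4& v_i^k,\ o^{k+1}& u_j^k,\ u_l^k&2\\
6& o^{k-1},\ o^{k+1}& v_1^k,\ u_1^k&4\\
6& u_i^k,\ u_j^{k+2}& o^{k+1},\ v_l^{k+2}&6\\
6& v_i^k,\ v_j^{k+2}& u_l^k,\ o^{k+1}&6\\
\ge8& \text{any}& s+2\cdot\one,\ t-2\cdot\one&4(\sigma(t)-\sigma(s))-24
\end{array}
\]
The first six rows are checked by substitution. In the last row, the coordinates of $t-s$ differ by at most $2$ and sum to at least $8$. Each is therefore at least $2$, which gives the required inequalities.
\end{proof}

\subsection{Sets of pairwise close vectors}

\begin{lem}\label{lem:cliques}
Every set of pairwise close vectors is contained in a set of one of the following forms, or in its reflection in $o^{k+1}$:
\begin{align*}
K_1&=\{v_1^k,v_2^k,v_3^k,u_1^k,u_2^k,u_3^k\},&
K_2&=\{u_1^k,u_2^k,u_3^k,o^{k+1}\},\\
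K_3&=\{u_j^k,u_l^k,o^{k+1},v_i^{k+2}\},&
K_4&=\{v_i^k,u_j^k,u_l^k,v_i^{k+2}\}.
\end{align*}
\end{lem}

\begin{proof}
Let $\delta\le6$ be the difference between the largest and smallest values of $\sigma$ on the set. If $\delta\le2$, the set lies in two consecutive levels, hence in $K_1$, in $K_2$, or in the reflection of $K_2$.

If $\delta=4$, the extreme levels are $u^k$ and $v^{k+2}$ for some $k$. The sets of subscripts used on these two levels are nonempty and disjoint. So one of them is a singleton $\{i\}$ and the other lies in $\{j,l\}$. This gives $K_3$ or its reflection.

If $\delta=6$, then up to reflection the set contains $v_i^k$ and $v_i^{k+2}$. On the levels from $v^k$ to $v^{k+2}$, the only other vectors close to both are $u_j^k$ and $u_l^k$. This gives $K_4$.
\end{proof}

\begin{prop}\label{prop:base}
Let $U$ and $U'$ be finite multisets in $\Lambda$ with the same cardinality and the same sum, each consisting of pairwise close vectors. Then either $U=U'$, or both are supported on the same set $K_1$ and
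\begin{equation}\label{eq:kappa}
U-U'=\sum_{i=1}^3\kappa_i\bigl([u_i^k]+[v_i^k]\bigr)\qquad\text{for some }\kappa\in\Z^3\text{ with }\sigma(\kappa)=0 .
\end{equation}
\end{prop}

\begin{proof}
We claim that each set $K$ in Lemma \ref{lem:cliques} is the zero set in $\Lambda$ of a function $g$ that is nonnegative on $\Lambda$ and has the form
\begin{equation}\label{eq:g}
g(s)=c\,\sigma(s)^2+(\text{an affine function of }s),\qquad c>0 .
\end{equation}
Reflections preserve this form, so we need only treat $K_1,\dots,K_4$. Put $\eta=\sigma(s)-3(k+1)$ and $\lambda=3s_i-\sigma(s)$, and take
\begin{align*}
g_1&=(\eta+4)(\eta+2),& g_2&=\eta(\eta+2),\\
g_3&=3\eta^2+2\eta+8\lambda,& g_4&=(\eta+4)(\eta-2)+8(\lambda+2).
\end{align*}
Since $\eta$ is even, the claim holds for $g_1$ and $g_2$. For $g_3$ and $g_4$ it follows from the next table, which gives the minimum of each ingredient on each kind of vector, and where the minimum is attained.
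\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c}
\text{kind}&\eta\bmod 6&\lambda&3\eta^2+2\eta&(\eta+4)(\eta-2)\\ \hline
o&0&0&0\ \ (\eta=0)&-8\ \ (\eta=0)\\
u&4&-1\ \ (\text{subscripts }j,l)&8\ \ (\eta=-2)&-8\ \ (\eta=-2)\\
v&2&-2\ \ (\text{subscript }i)&16\ \ (\eta=2)&0\ \ (\eta=-4,\,2)
\end{array}
\]

Now choose such a set $K$ containing $U$, with its function $g$. The affine part of \eqref{eq:g} has the same sum over $U$ and over $U'$, so
\[
0\le\sum_{s\in U'}g(s)=\sum_{s\in U'}g(s)-\sum_{s\in U}g(s)
=c\Bigl(\sum_{s\in U'}\sigma(s)^2-\sum_{s\in U}\sigma(s)^2\Bigr).
\]
The same argument with $U$ and $U'$ exchanged shows that the last difference is zero. Hence $g$ vanishes on $U'$, and $U'$ is also supported on $K$. Thus $U-U'$ is an affine dependence among the points of $K$.

The sets $K_2$ and $K_3$ are affinely independent: subtracting $o^{k+1}$ from the other three points gives, up to sign, the linearly independent vectors $\one-e_1$, $\one-e_2$, $\one-e_3$. The set $K_4$ is affinely independent because subtracting $v_i^k$ from the other points gives $e_i+e_j$, $e_i+e_l$ and $2\cdot\one$. In these cases, and for their reflections, $U=U'$. The set $K_1$ is the vertex set of an octahedron, and its integral affine dependences are those in \eqref{eq:kappa}.
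\end{proof}

\section{Gr\"obner basis without initial parameters}\label{main}

We write the columns of $A^T$ as pairs $(s,m)$, as in Lemma \ref{lem:columns}, and apply Section \ref{sorting} with $B=\Lambda_N$. When $N$ is even the rank function is arbitrary. When $N$ is odd, $\Lambda_N$ contains $e_i=u_i^0$, $-e_i=v_i^0$ and $\one=o^1$, and $r(\pm e_i)=(N-1)/2\ge1$. In that case we require that
\begin{equation}\label{eq:rank}
e_3\text{ has the least rank and }e_2\text{ has the second least rank.}
\end{equation}

We declare a pair of columns $(s,m),(t,n)$ forbidden in the following cases:
\begin{itemize}
\item[(F1)] $s$ and $t$ are not close, and $\{s,t\}\ne\{-e_1,\one\}$;
\item[(F2)] $\{s,t\}=\{u_j^k,v_j^k\}$ with $k\ne0$ and $j\in\{2,3\}$;
\item[(F3)] $\{s,t\}=\{e_j,-e_j\}$, and $m_i+n_i>0$ for some $i<j$;
\item[(F4)] $\{s,t\}=\{e_2,e_3\}$, and $m_1+n_1>0$;
\item[(F5)] the pair is unsorted.
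\end{itemize}
When $N$ is even, (F3), (F4) and the exception in (F1) do not occur. Rule (F4) will replace the spins $e_2,e_3$ by $-e_1,\one$, reversing one instance of Lemma \ref{lem:far}. It was suggested by Nor\'en's weight vector for $T=4$ \cite[Remark 1.1]{Noren}, which orients an exchange of this kind in the same way. The following example shows its purpose.

\begin{ex}
Let $N=2h+1$. The multisets
\begin{gather*}
\{(e_3,\,e_1+(h-1)e_3),\ (e_2,\,he_3),\ (-e_2,\,he_3)\},\\
\{(e_3,\,e_2+(h-1)e_3),\ (e_1,\,he_3),\ (-e_1,\,he_3)\}
\end{gather*}
have the same sum, and the second is standard. In the first, changing the spins $\pm e_2$ to $\pm e_1$ requires a two-cycle of type $1$. The only such cycle lies in the column with spin $e_3$, so (F3) does not apply. The first multiset is excluded only by (F4).
\end{ex}

Put $\tau(u_i^k)=\tau(v_i^k)=i$ and $\tau(o^{k+1})=0$, and define
\[
\omega(s)=\begin{cases}10\|s\|^2+\tau(s)-30&\text{if }s=-e_1,\\ 10\|s\|^2+\tau(s)&\text{otherwise,}\end{cases}
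\qquad W(s,m)=\bigl(\omega(s),W_0(s,m)\bigr).
\]

\subsection{Reduction}

\begin{prop}\label{prop:reduce}
Every pair of type \textup{(F1)--(F5)} can be replaced by two columns of $A^T$ with the same sum and smaller total weight $W$.
\end{prop}

\begin{proof}
For (F5) this is Lemma \ref{lem:sort}(a). In the other cases it suffices to find $s',t'\in\Lambda_N$ such that
\begin{equation}\label{eq:lift}
s'+t'=s+t,\qquad |s'|+|t'|\le|s|+|t|+2(m+n),
\end{equation}
and $\omega(s')+\omega(t')<\omega(s)+\omega(t)$. Indeed, both sides of the inequality in \eqref{eq:lift} are congruent to $s+t$ modulo $2$. Half their difference is therefore a vector in $\N^3$, and its coordinate sum is $r(s')+r(t')$. Split it as $m'+n'$ with $m',n'\in\N^3$, $\sigma(m')=r(s')$ and $\sigma(n')=r(t')$. By \eqref{eq:stat}, the columns $(s',m')$ and $(t',n')$ have the required sum.

For (F1), take $s',t'$ from Lemma \ref{lem:far}. They lie coordinatewise between $s$ and $t$. Hence they belong to $\Lambda_N$, and $|s'|+|t'|\le|s|+|t|$ by convexity. If $-e_1\notin\{s,t\}$, the total of $\omega$ drops by at least $10D-6\ge14$. If $-e_1\in\{s,t\}$, then $D\ge4$, because the only pair with $D=2$ that contains $v_1^0$ is the excluded pair $\{v_1^0,o^1\}$. The drop is then at least $10D-6-30\ge4$.

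For (F2), take $u_1^k$ and $v_1^k$. They lie on the same levels as $s$ and $t$. Since $k\ne0$, we have $|k+1|+|k-1|=2|k|$, so $|s'|+|t'|=|s|+|t|$. The drop is $2(j-1)>0$.

For (F3), take $e_i$ and $-e_i$. Condition \eqref{eq:lift} holds because $m_i+n_i>0$, and the drop is at least $2(j-i)>0$.

For (F4), take $-e_1$ and $\one$. Here $|s'|+|t'|=(2,1,1)$ and $|s|+|t|=(0,1,1)$, so \eqref{eq:lift} holds because $m_1+n_1>0$. The total of $\omega$ falls from $25$ to $11$.
\end{proof}

\subsection{Uniqueness}

Rules (F3) and (F4) refer only to the two-cycles in two columns. The next lemma shows that they control the two-cycles of a whole standard multiset.

\begin{lem}\label{lem:global}
Let $Z$ be a standard multiset, let $U$ be its multiset of spins, and let $F=\sum_{(s,m)\in Z}m$.
\begin{enumerate}
\item[(a)] If $e_2,e_3\in U$, then $F_1=0$.
\item[(b)] If $e_j,-e_j\in U$, then $F_i=0$ for all $i<j$.
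\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose $F_1>0$. By \eqref{eq:rank} and Lemma \ref{lem:sort}(c), $Z$ contains a column $(e_3,m)$ with $m_1>0$. Together with any column of spin $e_2$, it forms a pair of type (F4).

(b) Suppose $F_i>0$ with $i<j$. We claim that $e_j$ has the least rank in $U$. For $j=3$ this is \eqref{eq:rank}. For $j=2$ we have $F_1>0$, so $e_3\notin U$ by (a), and the claim again follows from \eqref{eq:rank}. By Lemma \ref{lem:sort}(c), $Z$ contains a column $(e_j,m)$ with $m_{i'}>0$ for some $i'\le i<j$. Together with any column of spin $-e_j$, it forms a pair of type (F3).
\end{proof}

For a multiset $U$ of spins, let $\varphi(U)$ be the smaller of the multiplicities of $-e_1$ and $\one$ in $U$, and set
\[
\widetilde U=U-\varphi(U)\bigl([-e_1]+[\one]-[e_2]-[e_3]\bigr).
\]
This is a multiset with the same cardinality and sum as $U$. It equals $U$ when $N$ is even.

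\begin{lem}\label{lem:undo}
If $U$ is the multiset of spins of a standard multiset, then the members of $\widetilde U$ are pairwise close.
\end{lem}

\begin{proof}
If $\varphi(U)=0$, this follows from (F1). Otherwise $U$ contains $-e_1=v_1^0$ and $\one=o^1$, and by (F1) every other member is close to both. The other vectors close to $o^1$ lie on the levels $u^0$ and $v^2$. Those among them that are close to $v_1^0$ are $e_1,e_2,e_3$ and $v_1^2$. Since $e_1$ and $v_1^2$ are not close, $U$ and $\widetilde U$ are supported on
\[
\{-e_1,\one,e_2,e_3,e_1\}\qquad\text{or on}\qquad\{-e_1,\one,e_2,e_3,v_1^2\}.
\]
In each of these sets, $\{-e_1,\one\}$ is the only pair that is not close. By construction, $\widetilde U$ does not contain this pair.
\end{proof}

\begin{prop}\label{prop:unique}
Two standard multisets of columns of $A^T$ with the same sum are equal.
\end{prop}

\begin{proof}
Let $Z,Z'$ be the two multisets. Let $U,U'$ be their multisets of spins, and let $F,F'$ be the sums of their vectors $m$. By \eqref{eq:stat}, $U$ and $U'$ have the same sum, and
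\begin{equation}\label{eq:F}
2(F'-F)=\sum_{s\in U}|s|-\sum_{s\in U'}|s| .
\end{equation}
It suffices to prove $U=U'$. Then $F=F'$, and $Z=Z'$ by Lemma \ref{lem:sort}(b).

By Lemma \ref{lem:undo}, Proposition \ref{prop:base} applies to $\widetilde U$ and $\widetilde U'$. Suppose that they differ and that $k\ne0$ in \eqref{eq:kappa}. Then neither contains $e_2$, so $\widetilde U=U$ and $\widetilde U'=U'$. As $\kappa\ne0$ and $\sigma(\kappa)=0$, we have $\kappa_j\ne0$ for some $j\in\{2,3\}$. Hence $U$ or $U'$ contains both $u_j^k$ and $v_j^k$, contrary to (F2). If $N$ is even, then $k$ is odd, and the proof is complete.

Let $N$ be odd. We have shown that $\widetilde U-\widetilde U'$ has the form \eqref{eq:kappa} with $k=0$, where possibly $\kappa=0$. Put $\psi=\varphi(U)-\varphi(U')$. Then
\begin{equation}\label{eq:diff}
U-U'=\psi\bigl([-e_1]+[\one]-[e_2]-[e_3]\bigr)+\sum_{i=1}^3\kappa_i\bigl([e_i]+[-e_i]\bigr),\qquad\sigma(\kappa)=0,
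\end{equation}
and \eqref{eq:F} becomes
\begin{equation}\label{eq:Fdiff}
F'-F=\psi e_1+\kappa .
\end{equation}

Suppose that $\psi\ne0$. By symmetry we may assume $\psi>0$, so $\one\in U$. By (F1), $U$ contains neither $-e_2$ nor $-e_3$. Equation \eqref{eq:diff} gives $\kappa_2,\kappa_3\le0$, and hence $\kappa_1\ge0$. The coefficients of $[e_2]$ and $[e_3]$ in \eqref{eq:diff} are $\kappa_2-\psi$ and $\kappa_3-\psi$. Both are negative, so $e_2,e_3\in U'$. But $F_1'\ge\psi+\kappa_1>0$ by \eqref{eq:Fdiff}. This contradicts Lemma \ref{lem:global}(a). Therefore $\psi=0$.

Suppose that $\kappa\ne0$, and let $i$ be the least index with $\kappa_i\ne0$. By symmetry we may assume $\kappa_i<0$. Then $\kappa_j>0$ for some $j>i$, so $e_j,-e_j\in U$. But $F_i\ge-\kappa_i>0$ by \eqref{eq:Fdiff}. This contradicts Lemma \ref{lem:global}(b). Therefore $\kappa=0$ and $U=U'$.
\end{proof}

Every pair of type (F1)--(F5) consists of two distinct columns. Propositions \ref{prop:reduce} and \ref{prop:unique} thus verify the hypotheses of Lemma \ref{lem:criterion}, and we obtain our main result.

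\begin{thm}\label{thm:main}
For every $T\ge3$, the toric ideal $I_{A^T}$ of the three-state THMC model without self-loops and without initial parameters has a Gr\"obner basis consisting of binomials of degree at most two with squarefree initial terms.
\end{thm}

\section{Gr\"obner basis with initial parameters}\label{initial}

In this section $T\ge4$, and columns are columns of $\hat A^T$. Since the initial state is now recorded, we replace the spin by a finer invariant.

\subsection{Arcs}

Given $w\in\Omega_T$, choose an even integer $p\equiv w_1 \bmod 3$. It is unique modulo $6$. Lift $w$ to a walk on $\Z$ that starts at $p$, with a step $+1$ for each transition $i\to i+1$ and a step $-1$ for each transition $i+1\to i$. The walk ends at an integer $q$ with $q\equiv N \bmod 2$ and $|q-p|\le N$.

An \emph{arc} is a pair $(p,q)$ with $p$ even, $q\equiv N\bmod 2$ and $|q-p|\le N$, taken modulo translation by $(6,6)$. Its \emph{displacement} is $q-p$, and it is \emph{closed} if $p=q$. The column of $w$ determines the arc of $w$, because $q-p$ is the coordinate sum of the spin.

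Let $\gamma(p,q)\in\N^6$ be the transition counts of the monotone walk from $p$ to $q$. After we remove the steps of this monotone walk from the lift of $w$, each segment $[y,y+1]$ is traversed equally often in both directions. Thus $x(w)-\gamma(p,q)$ is a sum of two-cycles. Let $M\in\N^3$ count them by type.

\begin{lem}\label{lem:arcs}
The distinct columns of $\hat A^T$ correspond bijectively to the pairs consisting of an arc $(p,q)$ and a vector $M\in\N^3$ with $\sigma(M)=(N-|q-p|)/2$, subject to one condition: if the arc is closed and starts at state $i$, then $M_i+M_{i-1}>0$.
\end{lem}

\begin{proof}
The column and the pair determine each other. The condition says that some two-cycle passes through the initial state, which is necessary for a closed arc. Conversely, every two-cycle meets every set of two states, so it can be inserted into any word that visits two states. If $p\ne q$, insert the two-cycles into the monotone walk. If $p=q$, begin with a two-cycle through $i$ and insert the others.
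\end{proof}

Two arcs \emph{cross} if they have representatives $(p,q)$ and $(p',q')$ with $p<p'$ and $q>q'$. No arc crosses itself. The exchange in the next lemma is a relative of the crossing path swaps in \cite{TH}.

\begin{lem}\label{lem:uncross}
Two columns whose arcs cross can be replaced by two columns with the same sum and a smaller sum of squared displacements.
\end{lem}

\begin{proof}
With representatives as above, we use the arcs $(p,q')$ and $(p',q)$. The initial states and the total displacement are unchanged. Both new displacements lie strictly between $q'-p'$ and $q-p$. So they are at most $N$ in absolute value, and the sum of squares decreases.

Write $\chi$ for the truth value of a statement. The monotone walk from $p$ to $q$ traverses $[y,y+1]$ with signed multiplicity $\chi(p\le y)-\chi(q\le y)$. Exchanging $q$ and $q'$ leaves the unordered pair of signed multiplicities of the two walks unchanged, unless
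\begin{equation}\label{eq:y}
p\le y<p'\qquad\text{and}\qquad q'\le y<q .
\end{equation}
In that case $\{1,-1\}$ becomes $\{0,0\}$. Hence $\gamma(p,q)+\gamma(p',q')$ equals $\gamma(p,q')+\gamma(p',q)$ plus one two-cycle of type $y \bmod 3$ for each $y$ satisfying \eqref{eq:y}.

Pool these two-cycles with those of the two given columns. The total number of transitions is $2N$, so there are exactly enough two-cycles to complete both new arcs to $N$ transitions. It remains to meet the condition of Lemma \ref{lem:arcs}. If $q'=p$, then $y=p$ satisfies \eqref{eq:y}, and we give its two-cycle to $(p,q')$. If $q=p'$, then $y=p'-1$ satisfies \eqref{eq:y}, and we give its two-cycle to $(p',q)$. These two values of $y$ differ, because $p'-p\ge2$. The other two-cycles can be distributed arbitrarily.
\end{proof}

\begin{lem}\label{lem:noncross}
If no two arcs in a multiset of columns cross, then the sum of the columns determines the multiset of arcs.
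\end{lem}

\begin{proof}
The sum determines the number $d$ of columns, the multiset of initial states and the total displacement. By comparing in-degrees and out-degrees, it also determines the multiset of final states.

Take all representatives of the $d$ arcs, with multiplicity. Any two are comparable in the coordinatewise order on $\Z^2$. We can therefore list them as $(p_a,q_a)_{a\in\Z}$, with both coordinates weakly increasing and $p_0<0\le p_1$. The terms with $1\le a\le d$ represent the $d$ arcs.

The sequence $(p_a)$ is determined by the initial states. Each integer $q\equiv N\bmod2$ occurs in $(q_a)$ as often as $q\bmod3$ occurs as a final state. So $(q_a)$ is determined up to a shift of the index, and $q_{a+d}=q_a+6$. Each shift by one increases $q_1+\dots+q_d$ by $6$. The total displacement $\sum_{a=1}^d(q_a-p_a)$ therefore determines the shift.
\end{proof}

\subsection{Closed arcs and the basis}

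Sorting must not take from a closed arc its last two-cycle through the initial state. We prevent this by reserving one such cycle. Write each column as a pair $(\beta,m)$ of a core and a vector of \emph{free} two-cycles, as follows.
\begin{itemize}
\item If the arc is not closed, then $\beta$ is the arc and $m=M$.
\item If the arc is closed at $i$ and $M_i>0$, then $\beta$ is a symbol $i^+$ and $m=M-e_i$.
\item If the arc is closed at $i$ and $M_i=0$, then $\beta$ is a symbol $i^-$ and $m=M-e_{i-1}$.
\end{itemize}
For an arc $\beta=(p,q)$ that is not closed, put $r(\beta)=(N-|q-p|)/2$. Closed arcs occur only when $N$ is even. Then $N\ge4$, and we put $r(i^\pm)=N/2-1\ge1$. By Lemma \ref{lem:arcs}, the columns are exactly the pairs $(\beta,m)$ with $\sigma(m)=r(\beta)$ such that
\begin{equation}\label{eq:minus}
m_i=0\quad\text{whenever}\quad\beta=i^- .
\end{equation}
Choose any rank function on the cores.

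\begin{thm}\label{thm:initial}
For every $T\ge4$, the toric ideal $I_{\hat A^T}$ of the three-state THMC model with initial parameters and without self-loops has a Gr\"obner basis consisting of binomials of degree at most two with squarefree initial terms.
\end{thm}

\begin{proof}
We apply Lemma \ref{lem:criterion}. A pair of columns is forbidden if
\begin{itemize}
\item[(G1)] its arcs cross, or
\item[(G2)] it has the form $(i^-,m),(\beta,n)$ with $n_i>0$, or
\item[(G3)] it is unsorted.
\end{itemize}
In each case the two columns are distinct; for (G2) this follows from \eqref{eq:minus}. A column $(\beta,m)$ with arc $(p,q)$ receives the weight
\[
\bigl((q-p)^2,\ \nu(\beta),\ W_0(\beta,m)\bigr),
\]
where $\nu(\beta)=1$ for $\beta\in\{1^-,2^-,3^-\}$ and $\nu(\beta)=0$ otherwise.

We first check reduction. For (G1), use Lemma \ref{lem:uncross}. For (G2), exchange the reserved two-cycle of the first column with a free two-cycle of type $i$ of the second. The arcs do not change, and the first core becomes $i^+$. The second column keeps its reserved two-cycle, if it has one. So it is still a column, and its value of $\nu$ does not increase. The total of $\nu$ therefore drops. For a pair of type (G3) that is not of type (G2), use Lemma \ref{lem:sort}(a). If one of the cores is $i^-$, then neither column has a free two-cycle of type $i$. Thus the exchange preserves \eqref{eq:minus} and produces two columns with the same cores.

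We now check uniqueness. Let $Z,Z'$ be standard multisets with the same sum, and let $F,F'$ be the sums of their vectors of free two-cycles. By Lemma \ref{lem:noncross}, they have the same arcs, and hence the same total of the vectors $M$. Let $\kappa_i$ be the multiplicity of the core $i^-$ in $Z$ minus its multiplicity in $Z'$. The corresponding difference for $i^+$ is $-\kappa_i$. Subtracting the reserved two-cycles gives $F-F'=\sum_i\kappa_i(e_i-e_{i-1})$, that is,
\begin{equation}\label{eq:cyc}
F_i-F_i'=\kappa_i-\kappa_{i+1}\qquad(i=1,2,3).
\end{equation}

Suppose that $\kappa\ne0$. After exchanging $Z$ and $Z'$ if necessary, some $\kappa_i$ is positive. Then $i^-$ occurs in $Z$, so $F_i=0$ by (G2) and \eqref{eq:minus}. Equation \eqref{eq:cyc} gives $\kappa_{i+1}\ge\kappa_i>0$. Repeating the argument, we find that all three $\kappa_i$ are positive and $F=0$. This is impossible, because a column with core $i^-$ has $N/2-1\ge1$ free two-cycles.

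Hence $\kappa=0$. The two multisets have the same cores and $F=F'$, so $Z=Z'$ by Lemma \ref{lem:sort}(b).
\end{proof}

\section{Discussion}\label{discussion}

The quadratic binomials in the proof of Lemma \ref{lem:criterion} involve only representative words. By the same proof, they form a Gr\"obner basis for the toric ideal of the configuration $\cA$ of distinct columns. We recall three standard facts about a configuration whose toric ideal is homogeneous.
\begin{itemize}
\item A squarefree initial ideal is the Stanley--Reisner ideal of a regular triangulation, which is unimodular with respect to the lattice generated by the configuration \cite[Theorem 8.3 and Corollary 8.9]{Sturmfels}.
\item If there is a squarefree initial ideal, then the semigroup generated by the configuration is normal \cite[Proposition 13.15]{Sturmfels}.
\item If there is a quadratic Gr\"obner basis, then the toric ring is Koszul \cite{Froberg}.
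\end{itemize}
A triangulation is \emph{flag} if its minimal non-faces have two elements. Theorems \ref{thm:main} and \ref{thm:initial} now give the following.

\begin{cor}
Let $A=A^T$ with $T\ge3$, or let $A=\hat A^T$ with $T\ge4$. Then the design polytope $\operatorname{conv}(A)$ has a regular flag triangulation that is unimodular with respect to $\Z A$, the semigroup $\N A$ is normal, and the ring $\C[\N A]$ is Koszul.
\end{cor}

The degree two cannot be lowered in either theorem. The linear forms in the ideal only identify words with the same column, so they do not generate the binomial of any forbidden pair. Forbidden pairs always exist: the word $123123\cdots$ and its reversal give a pair of type (F1), and the arcs $(0,N)$ and $(2,2-N)$ give a pair of type (G1).

The hypothesis $T\ge4$ in Theorem \ref{thm:initial} is necessary. The ideal $I_{\hat A^3}$ contains
\[
P(121)P(232)P(313)-P(131)P(212)P(323);
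\]
compare the permutation moves for $T=3$ in \cite{TH}. The words $121$ and $232$ are the only two words with initial states $1,2$ and combined transitions $12,21,23,32$. Indeed, the only other choice for the first word is $123$, which forces the second to be $321$. By cyclic symmetry, no move of degree at most two applies to $P(121)P(232)P(313)$. So this ideal is not generated in degree at most two.

Finally, Theorem \ref{thm:main} does not extend to four states. For $S=T=4$ the toric ideal has an indispensable generator of degree four \cite[Remark 1.2]{Noren}.

\begin{thebibliography}{99}

\bibitem{AHOT}
Aoki, S., Hibi, T., Ohsugi, H., Takemura, A.: Markov basis and Gr\"obner basis of Segre--Veronese configuration for testing independence in group-wise selections. Ann. Inst. Statist. Math. \textbf{62}, 299--321 (2010)

\bibitem{DS}
Diaconis, P., Sturmfels, B.: Algebraic algorithms for sampling from conditional distributions. Ann. Statist. \textbf{26}, 363--397 (1998)

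\bibitem{Froberg}
Fr\"oberg, R.: Koszul algebras. In: Advances in Commutative Ring Theory, Lecture Notes in Pure and Applied Mathematics, vol.~205, pp.~337--350. Dekker (1999)

\bibitem{HPPS}
Haase, C., Paffenholz, A., Piechnik, L.C., Santos, F.: Existence of unimodular triangulations -- positive results. Mem. Amer. Math. Soc. \textbf{270} (2021). arXiv:1405.1687

\bibitem{HT}
Hara, H., Takemura, A.: A Markov basis for two-state toric homogeneous Markov chain model without initial parameters. J. Japan Statist. Soc. \textbf{41}, 33--49 (2011)

\bibitem{HMTY}
Haws, D., Mart\'in del Campo, A., Takemura, A., Yoshida, R.: Markov degree of the three-state toric homogeneous Markov chain model. Beitr. Algebra Geom. \textbf{55}, 161--188 (2014). Numbering follows arXiv:1204.3070

\bibitem{HMY}
Haws, D., Mart\'in del Campo, A., Yoshida, R.: Degree bounds for a minimal Markov basis for the three-state toric homogeneous Markov chain model. In: Hibi, T. (ed.) Harmony of Gr\"obner Bases and the Modern Industrial Society. World Scientific (2012). arXiv:1108.0481

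\bibitem{Noren}
Nor\'en, P.: The three-state toric homogeneous Markov chain model has Markov degree two. J. Symbolic Comput. \textbf{68}, 285--296 (2015). Numbering follows arXiv:1207.0077

\bibitem{OH}
Ohsugi, H., Hibi, T.: Toric ideals generated by quadratic binomials. J. Algebra \textbf{218}, 509--527 (1999)

\bibitem{Sturmfels}
Sturmfels, B.: Gr\"obner Bases and Convex Polytopes. University Lecture Series, vol.~8. American Mathematical Society (1996)

\bibitem{TH}
Takemura, A., Hara, H.: Markov chain Monte Carlo test of toric homogeneous Markov chains. Stat. Methodol. \textbf{9}, 392--406 (2012)

\end{thebibliography}

\end{document}
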